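\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{Confidence Intervals for Sparse Poisson Regression\\ with Debiased Weighted Score Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia, Xie and Xu divided the Poisson score by the square root of the mean in order to fix the Lasso penalty in advance. We ask what this weight does for inference on one coefficient. Suppose that the conditional mean is log-linear with $s$ nonzero coefficients, that the relevant column of the inverse Hessian has $t\le s$ nonzero entries, and that the design has bounded kurtosis. For the square-root weight, we prove that the minimax rate is $n^{-1/2}+t\log p/n+(s\log p/n)^{3/2}$ and that one cross-fitted Newton step attains it. Normal confidence intervals therefore allow $s\log p=o(n^{2/3})$ in place of the usual $o(n^{1/2})$. For every other smooth weight, including that of the likelihood, no estimator can improve on $s\log p/n$ under the corresponding assumptions, even if $t=1$. The exponent $2/3$ remains optimal when the counts are known to be exactly Poisson.
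\end{abstract}

\section{Introduction}

Poisson regression relates a count to its covariates through a log-linear mean. We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\R^p\times\{0,1,2,\ldots\}$ with
\begin{equation}\label{eq:model}
\E(y\mid x)=\mu=e^{\eta},\qquad \eta=x^T\beta^*,
\end{equation}
where $p\ge n$ and $\beta^*$ has at most $s$ nonzero entries. The leading case is $y\mid x\sim{\rm Poisson}(\mu)$. Since counts are often overdispersed, we treat both this case and the model in which only \eqref{eq:model} is specified.

Following the square-root Lasso \citep{BCW11}, \citet{JXX} multiplied each residual $y-\mu$ in the score by $\mu^{-1/2}$. The weighted Poisson residual has variance one, which lets the penalty level be chosen without knowing $\beta^*$. Later work on this weight \citep{Xie,SCG} is also concerned with the penalty level. Here we ask whether the weight matters for a confidence interval for the single coefficient $\beta_1^*$.

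Such intervals are usually obtained by adding one Newton step to a penalized estimator \citep{ZZ,GBRD}. For generalized linear models, the standard theory assumes that the first column of the inverse expected Hessian has at most $t$ nonzero entries. Up to logarithmic factors it requires both $s\ll\sqrt n$ and $t\ll\sqrt n$ \citep{GBRD,BCW16,NL}. With no assumption on that column, the restriction on $s$ is necessary for linear and binary responses \citep{CG,CGM}. In linear models a sparse column removes the restriction, because only the smaller of the two sparsities matters \citep{JM,BZ,BFZ,BCNZ}. With a nonlinear link, doubly robust methods allow a less sparse outcome regression when a second conditional model, such as a propensity score, is correctly specified \citep{DML,SRR,LWW}. A sparse column of the inverse Hessian constrains only a linear projection, so it does not supply such a model.

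We show that the value of a sparse column depends on the weight in the score.
\begin{itemize}
\item For the weight $\mu^{-1/2}$, root-$n$ estimation is possible if and only if $t\log p=O(n^{1/2})$ and $s\log p=O(n^{2/3})$. We find the minimax rate up to a constant.
\item For every smooth weight not proportional to $\mu^{-1/2}$, the condition $s\log p=O(n^{1/2})$ is necessary for all estimators, even when $t=1$. In particular, the linear-model results above do not extend to \eqref{eq:model} under the usual sparsity assumption on the inverse Fisher information.
\item The exponent $2/3$ cannot be raised by assuming that the counts are exactly Poisson.
\end{itemize}
The first two statements also hold for logistic regression. To our knowledge, neither this rate nor this characterization of the weight has appeared before.

The gain comes from a vanishing second derivative of the expected score. \citet{MSZ} showed that second-order orthogonality lowers the accuracy required of nuisance estimates from $n^{-1/4}$ to $n^{-1/6}$, and \citet{BJW}, \citet{BJNW} and \citet{CST} construct moment functions with this property by adding correction terms. The weighted score has the cancellation in $\beta$ without any correction. In one dimension this is the classical fact that Newton's method applied to $g/\sqrt{g'}$ is Halley's cubically convergent method for $g$ \citep{Brown}. Our use of the KKT conditions to bound a cross term follows the linear-model literature cited above. The lower bounds use random sparse supports as in \citet{CG}, a hidden non-Gaussian direction as in \citet{DKS}, and moment matching for Poisson mixtures as in \citet{WY}.

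Section \ref{sec:method} explains the cancellation and defines the estimator. Section \ref{sec:bounds} states the upper and lower bounds, and Section \ref{sec:proofs} proves them.

\section{Debiased weighted score function}\label{sec:method}

\subsection{Notations}

For a vector $v$, $\|v\|_q$ is its $\ell_q$ norm and $\|v\|_0$ is its number of nonzero entries. The first coordinate vector is $e_1$. We write $Q[g]$ for the integral of $g$ against a measure $Q$, and $P$ for the law of $(x,y)$. Put
\[
\lambda_0=\sqrt{\frac{\log p}{n}},\qquad r=\sqrt{\frac{s\log p}{n}}.
\]
All limits are taken as $n\to\infty$, along sequences satisfying
\begin{equation}\label{eq:regime}
n\le p\le e^{n^{1/10}},\qquad 2\le t\le s,\qquad r\to0.
\end{equation}

\subsection{Weighted score function revisited}

A \emph{weight} is a positive, twice continuously differentiable function $w$ on $(0,\infty)$. It defines the score $x\,\psi_w(y,x^T\beta)$, where $\psi_w(y,u)=w(e^u)(e^u-y)$. Set
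\[
V_w(u)=e^uw(e^u),\qquad a_w=V_w'/V_w,\qquad J_w=\E\{V_w(\eta)xx^T\}.
\]
Then $J_w$ is the expected Hessian of the corresponding loss at $\beta^*$. The likelihood has $w=1$, and $J_1$ is the Poisson Fisher information. \citet{JXX} use $w_*(\mu)=\mu^{-1/2}$.

If the linear predictor is wrong by a small amount $d$, then
\[
\E\{\psi_w(y,\eta+d)\mid x\}=V_w(\eta+d)(1-e^{-d})
=V_w(\eta)\Big\{d+\big(a_w(\eta)-\tfrac12\big)d^2+O(|d|^3)\Big\}.
\]
A Newton step removes the linear term. The quadratic term vanishes at every $\eta$ exactly when $w$ is proportional to $w_*$, and
\begin{equation}\label{eq:sinh}
\E\{\psi_{w_*}(y,\eta+d)\mid x\}=2\sqrt\mu\,\sinh(d/2).
\end{equation}
The derivative of \eqref{eq:sinh} is $\sqrt\mu\cosh(d/2)$. Hence the \emph{observed} Hessian, evaluated at an inaccurate estimate, has no first-order bias either. Our estimator uses both facts.

\subsection{Debiased weighted score function method for sparse Poisson regression}

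Let $K$ be an upper bound for $|\eta|$, and let $\bar u$ be the point of $[-K,K]$ nearest to $u$. On $[-K,K]$ put $\ell(y,u)=2(ye^{-u/2}+e^{u/2})$, which is twice the loss of \citet{JXX}. To allow heavy-tailed covariates, continue $\ell$ outside this interval by its second-order Taylor polynomials at $\pm K$. With $\psi=\partial_u\ell$ and $\dot\psi=\partial_u^2\ell$, we have $\psi=\psi_{w_*}$ on $[-K,K]$ and
\begin{equation}\label{eq:psidot}
\dot\psi(y,u)=\tfrac12\big(ye^{-\bar u/2}+e^{\bar u/2}\big),\qquad u\in\R.
\end{equation}

Assume for simplicity that $4$ divides $n$, and split the sample into four equal folds indexed modulo $4$. Let $P_k$ be the empirical measure of fold $k$, and let $f_k(\beta)=P_k[\ell(y,x^T\beta)]$. Solve the convex problems
\begin{align}
\hat\beta_k&\in\arg\min_{\beta\in\R^p}\big\{f_k(\beta)+\lambda\|\beta\|_1\big\},\label{eq:pilot}\\
\hat\omega_k&\in\arg\min_{v\in\R^p}\big\{\tfrac12v^T\nabla^2f_k(\hat\beta_{k-1})v-e_1^Tv+\lambda\|v\|_1\big\}.\label{eq:direction}
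\end{align}
The first has a solution because $\ell(y,\cdot)$ is bounded below. If the second has none, put $\hat\omega_k=0$. Our estimators of $\beta_1^*$ and of the asymptotic variance are
\begin{align}
\tilde\theta&=\frac14\sum_{k=1}^4\big\{e_1^T\hat\beta_{k+1}-\hat\omega_{k-1}^T\nabla f_k(\hat\beta_{k+1})\big\},\label{eq:estimator}\\
\hat\sigma^2&=\frac14\sum_{k=1}^4P_k\big[(x^T\hat\omega_{k-1})^2\psi(y,x^T\hat\beta_{k+1})^2\big].\notag
\end{align}
The indices are arranged so that $\hat\beta_{k+1}$, $\hat\omega_{k-1}$ and fold $k$ are mutually independent.

\section{Upper and lower bounds on the error for $\beta_1^*$}\label{sec:bounds}

Fix a constant $K\ge1$ and a weight $w$. We use the following conditions.
\begin{enumerate}[(I)]
\item For all unit vectors $v$, $\E(x^Tv)^2\ge1/K$ and $\E(x^Tv)^4\le K$. In addition,
\[
\E\big(\|x\|_\infty-K\lambda_0^{-1/2}\big)_+^4\le K.
\]
\item Model \eqref{eq:model} holds with $\|\beta^*\|_0\le s$. Almost surely, $|\eta|\le K$, $\E(y^4\mid x)\le K$ and $\Var(y\mid x)\ge\mu/K$.
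\item $\|J_w^{-1}e_1\|_0\le t$.
\end{enumerate}
Let $\cP_w(s,t)$ be the class of laws satisfying (I)--(III). For the square-root weight we write $\cP_*(s,t)$, $J=J_{w_*}$ and $\omega=J^{-1}e_1$.

The last part of (I) holds for large $n$ if the coordinates are uniformly bounded or sub-Gaussian. Condition (III) is the assumption that \citet{GBRD} make for a general convex loss. It is a real restriction \citep{XNL}, and it changes with the weight. For example, suppose that $x$ consists of an intercept and two independent groups of covariates, and that the first coordinate belongs to a group of size at most $t-1$. Then (III) holds for $w_*$ and every $\beta^*$, because reweighting by $\sqrt\mu$ preserves the independence of the groups.

\begin{thm}[Upper bound]\label{thm:upper}
There is a constant $A_0=A_0(K)$ such that, if $\lambda=A\lambda_0$ with fixed $A\ge A_0$, then uniformly over $\cP_*(s,t)$,
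\[
\tilde\theta-\beta_1^*=\frac1n\sum_{i=1}^n x_i^T\omega\,\frac{y_i-\mu_i}{\sqrt{\mu_i}}
+O_P\bigg(\frac{t\log p}{n}+\Big(\frac{s\log p}{n}\Big)^{3/2}\bigg)+o_P(n^{-1/2}),
\]
where $\mu_i=e^{x_i^T\beta^*}$. The summands have mean zero and bounded fourth moment. Their variance $\sigma^2$ is bounded away from zero, and $\hat\sigma^2-\sigma^2=o_P(1)$.
\end{thm}

The Berry--Esseen theorem and Slutsky's lemma now give confidence intervals.

\begin{cor}[Asymptotic]\label{cor:ci}
If also $t\log p=o(n^{1/2})$ and $s\log p=o(n^{2/3})$, then the coverage probability of $\tilde\theta\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt n$ tends to $1-\alpha$ uniformly over $\cP_*(s,t)$. Here $\Phi$ is the standard normal distribution function.
\end{cor}

\begin{rem}
The method uses neither $s$ nor $t$. Its tuning does depend on the bound $K$, so it is not pivotal in the sense of \citet{JXX}.
\end{rem}

For a class $\cP$ of laws, define the minimax error
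\[
\cR(\cP)=\inf\Big\{b>0:\ \sup_{P\in\cP}P^{\otimes n}(|\hat\theta-\beta_1^*|>b)\le\tfrac14\ \text{ for some estimator }\hat\theta\Big\}.
\]
Each term in Theorem \ref{thm:upper} is unavoidable.

\begin{thm}[Minimax rate]\label{thm:minimax}
Let $p\ge s^3$ and let $K$ exceed a sufficiently large absolute constant. For large $n$, up to constants depending only on $K$,
\[
\cR\big(\cP_*(s,t)\big)\asymp\frac1{\sqrt n}+\frac{t\log p}{n}+\Big(\frac{s\log p}{n}\Big)^{3/2}.
\]
\end{thm}

For any other weight the Newton step has a quadratic bias. The next theorem shows that no other procedure can remove it.

\begin{thm}[Other weights]\label{thm:other}
Let $p\ge s^3$ and let $w$ be a weight that is not proportional to $w_*$. There are $K_w,c_w>0$ such that, for $K\ge K_w$ and large $n$,
\[
\cR\big(\cP_w(s,1)\big)\ge c_w\Big(\frac1{\sqrt n}+\frac{s\log p}{n}\Big).
\]
The bound already holds over uniformly sub-Gaussian designs and counts that are Poisson or mixed Poisson, with $\Var(y\mid x)/\mu=1+O(s\log p/n)$.
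\end{thm}

When the counts are exactly Poisson, their factorial moments give unbiased estimates of all integer powers of $\mu$. One might hope to use them to go beyond $n^{2/3}$. Let $\cP_*^{\rm Poi}(s,t)$ consist of the laws in $\cP_*(s,t)$ under which $y\mid x$ is Poisson.

\begin{thm}[Poisson counts]\label{thm:poisson}
Under the assumptions of Theorem \ref{thm:minimax}, there are absolute constants $c,C>0$ such that for large $n$,
\[
\cR\big(\cP_*^{\rm Poi}(s,1)\big)\ge c\bigg\{\frac1{\sqrt n}+n^{-C/\log\log n}\Big(\frac{s\log p}{n}\Big)^{3/2}\bigg\}.
\]
In particular, root-$n$ estimation is impossible if $s\log p\ge n^{2/3+\epsilon}$ for a fixed $\epsilon>0$.
\end{thm}

\begin{rem}\label{rem:light}
The cubic lower bounds use designs with bounded kurtosis that are not uniformly sub-Gaussian. For the sub-Gaussian part of $\cP_*(s,1)$ we prove the weaker lower bound $c(s\log p/n)^2$. The critical exponent for that subclass thus lies in $[2/3,3/4]$, and we do not determine it. Also, Theorem \ref{thm:other} uses a vanishing amount of overdispersion. We do not claim that it holds when the counts are known to be exactly Poisson.
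\end{rem}

The dichotomy between weights also occurs for binary responses, where overdispersion is impossible. Let $F(u)=1/(1+e^{-u})$, and replace (II) by
\[
y\mid x\sim{\rm Bernoulli}(\mu),\qquad \mu=F(\eta),\qquad \|\beta^*\|_0\le s,\qquad |\eta|\le K.
\]
Weights are now functions on $(0,1)$, with $V_w=F'\cdot(w\circ F)$ and $w_*(\mu)=\{\mu(1-\mu)\}^{-1/2}$. The corresponding loss on $[-K,K]$ is $\ell(y,u)=2\{ye^{-u/2}+(1-y)e^{u/2}\}$, the exponential loss \citep[see][]{SCG}.

\begin{thm}[Binary responses]\label{thm:binary}
With these definitions, Theorems \ref{thm:upper}, \ref{thm:minimax} and \ref{thm:other} and Corollary \ref{cor:ci} hold for logistic regression. In Theorem \ref{thm:upper} the denominator becomes $\sqrt{\mu_i(1-\mu_i)}$, and in Theorem \ref{thm:other} the clause about counts is omitted.
\end{thm}

\section{Proofs}\label{sec:proofs}

We begin with three lemmas for the upper bound, all under a law in $\cP_*(s,t)$. In the first two, the positive constants $c,C$ depend only on $K$. In the rest of the upper bound they may also depend on $A$. ``With high probability'' means with probability tending to one uniformly over the class.

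\begin{lem}\label{lem:taylor}
We have $c\le\dot\psi(y,u)\le C(1+y)$ for all $u$. For all real $d$,
\[
\big|\E\{\dot\psi(y,\eta+d)\mid x\}-\sqrt\mu\big|\le Cd^2,\qquad
\big|\E\{\psi(y,\eta+d)\mid x\}-\sqrt\mu\,d\big|\le C|d|^3.
\]
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:psidot}. The same formula gives $\E\{\dot\psi(y,\eta+d)\mid x\}=\sqrt\mu\cosh(d'/2)$, where $d'=\overline{\eta+d}-\eta$ satisfies $|d'|\le\min(|d|,2K)$. This proves the quadratic bound. Integrating it in $d$ and using $\E\{\psi(y,\eta)\mid x\}=0$ proves the cubic bound.
\end{proof}

\begin{lem}\label{lem:process}
Let $\xi=\xi(x,y)$ satisfy $\E\xi^4\le1$.
\begin{enumerate}[(i)]
\item $\|(P_k-P)[\xi x]\|_\infty\le C\lambda_0$ with probability at least $1-C/\log p$.
\item If $g(x,y,0)=0$ and $g(x,y,\cdot)$ is $|\xi(x,y)|$-Lipschitz, then for all $b>0$,
\[
\E\sup_{\|\delta\|_1\le b}\big|(P_k-P)[g(x,y,x^T\delta)]\big|\le Cb\lambda_0.
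\]
\item With probability at least $1-Cr$, every $v$ with $\|v\|_1\le6\sqrt s\|v\|_2$ satisfies $P_k[(x^Tv)^2]\ge c\|v\|_2^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $R=\lambda_0^{-1/2}$ and $\zeta=\max\{|\xi|,(\|x\|_\infty-KR)_+\}$, so that $\E\zeta^4\le K+1$. The coordinates of $\xi x1_{\{\zeta\le R\}}$ are bounded by $(K+1)/\lambda_0$ and have second moments at most $\sqrt K$. By Bernstein's inequality and a union bound, the largest deviation of their empirical means is at most
\[
C\Big(\sqrt{\frac{\log p}{n}}+\frac{\log p}{n\lambda_0}\Big)=2C\lambda_0,
\]
both in expectation and with probability at least $1-2/p$. The remaining part satisfies $\|\xi x\|_\infty1_{\{\zeta>R\}}\le(K+1)Z$, where $Z=\zeta^21_{\{\zeta>R\}}$. We have $\E Z\le C\lambda_0$ and $\E Z^2\le C$. Chebyshev's inequality gives $P_k[Z]\le\E Z+\lambda_0$ with probability at least $1-C/\log p$. This proves (i).

The same decomposition gives $\E\|P_k[\varepsilon\xi x]\|_\infty\le C\lambda_0$ for independent random signs $\varepsilon_i$. The contraction principle \citep[Theorem 4.12]{LT} states that
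\[
\E\sup_{z\in\mathcal T}\Big|\sum_i\varepsilon_i\phi_i(z_i)\Big|\le2\,\E\sup_{z\in\mathcal T}\Big|\sum_i\varepsilon_iz_i\Big|
\]
for bounded $\mathcal T$ and $1$-Lipschitz functions $\phi_i$ vanishing at zero. After symmetrization, apply it with $z_i=\xi_ix_i^T\delta$ and $\phi_i(z)=g(x_i,y_i,z/\xi_i)$, taking $\phi_i=0$ if $\xi_i=0$. This proves (ii).

For (iii), take $g(d)=\min(d^2,2K^2)$. For a unit vector $v$,
\[
\E g(x^Tv)\ge\E(x^Tv)^2-\frac{\E(x^Tv)^4}{2K^2}\ge\frac1{2K}.
\]
By (ii) and Markov's inequality, with probability at least $1-Cr$ the empirical mean of $g(x^Tv)$ is within $1/(4K)$ of its expectation for all $\|v\|_1\le6\sqrt s$.
\end{proof}

\begin{lem}\label{lem:rates}
If $A_0$ is large enough, then with high probability, for every $k$, problem \eqref{eq:direction} has a solution and
\begin{align*}
\|\hat\beta_k-\beta^*\|_2&\le Cr,&\|\hat\beta_k-\beta^*\|_1&\le Cs\lambda_0,\\
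\|\hat\omega_k-\omega\|_2&\le C(\sqrt t\lambda_0+r^2),&\lambda\|\hat\omega_k-\omega\|_1&\le C(t\lambda_0^2+r^4).
\end{align*}
\end{lem}

\begin{proof}
Lemma \ref{lem:process}(i), applied to a multiple of $\psi(y,\eta)$, gives $\|\nabla f_k(\beta^*)\|_\infty\le\lambda/2$ with high probability. Put $\delta=\hat\beta_k-\beta^*$. Comparing the objective in \eqref{eq:pilot} at $\hat\beta_k$ and $\beta^*$, and using $\dot\psi\ge c$, we obtain
\[
cP_k[(x^T\delta)^2]+\tfrac\lambda2\|\delta\|_1\le2\lambda\sum_{j:\beta_j^*\ne0}|\delta_j|\le2\lambda\sqrt s\|\delta\|_2.
\]
Thus $\|\delta\|_1\le4\sqrt s\|\delta\|_2$, and Lemma \ref{lem:process}(iii) gives the bounds for $\hat\beta_k$.

Next let $\hat J=\nabla^2f_k(\hat\beta_{k-1})$, and let $\bar J$ be its expectation given fold $k-1$. The eigenvalues of $J$, and hence $\|\omega\|_2$, lie between positive constants depending only on $K$. The conditional $L_4$ norm of $\dot\psi(y,x^T\hat\beta_{k-1})x^T\omega$ is therefore bounded in terms of $K$ alone. Lemma \ref{lem:process}(i) gives $\|(\hat J-\bar J)\omega\|_\infty\le\lambda/2$ with high probability. By Lemma \ref{lem:taylor} and H\"older's inequality, with high probability,
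\[
\|(\bar J-J)\omega\|_2\le C\sup_{\|v\|_2=1}P\big[|x^Tv|\,|x^T\omega|\,\{x^T(\hat\beta_{k-1}-\beta^*)\}^2\big]\le Cr^2.
\]
Suppose that the objective in \eqref{eq:direction} is no larger at $\omega+\Delta$ than at $\omega$. Since $J\omega=e_1$ and $\|\omega\|_0\le t$, the last two bounds imply
\[
\tfrac12\Delta^T\hat J\Delta+\tfrac\lambda2\|\Delta\|_1\le(2\lambda\sqrt t+Cr^2)\|\Delta\|_2.
\]
As $r^2/\lambda=o(\sqrt s)$, it follows that $\|\Delta\|_1\le6\sqrt s\|\Delta\|_2$ for large $n$. Lemma \ref{lem:process}(iii) and $\dot\psi\ge c$ then give $\Delta^T\hat J\Delta\ge c\|\Delta\|_2^2$, and both bounds for $\Delta$ follow. They show that this sublevel set is compact, so a minimizer exists.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Fix $k$. Write $\delta=\hat\beta_{k+1}-\beta^*$ and $\Delta=\hat\omega_{k-1}-\omega$, and define
\[
\varphi=-x^T\omega\,\psi(y,\eta),\qquad
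\hat\varphi=-x^T(\omega+\Delta)\,\psi(y,\eta+x^T\delta),\qquad
\Psi(\delta)=P[x\,\psi(y,\eta+x^T\delta)].
\]
The function $\varphi$ is the summand in the theorem. The $k$th term of \eqref{eq:estimator}, minus $\beta_1^*$, equals
\begin{equation}\label{eq:decomp}
P_k[\varphi]+(P_k-P)[\hat\varphi-\varphi]+\omega^T\{J\delta-\Psi(\delta)\}-\Delta^T\Psi(\delta).
\end{equation}
By Lemma \ref{lem:rates}, $\|\delta\|_2+\|\Delta\|_2\le Cr$ with high probability. Moreover,
\[
|\hat\varphi-\varphi|\le C(1+y)\big\{|x^T\Delta|+|x^T(\omega+\Delta)|\,|x^T\delta|\big\},
\]
so on that event $P[(\hat\varphi-\varphi)^2]\le Cr^2$. Fold $k$ is independent of $(\delta,\Delta)$, so the second term of \eqref{eq:decomp} is $O_P(r/\sqrt n)$. By Lemma \ref{lem:taylor} and H\"older's inequality, the third term is bounded in absolute value by $CP[|x^T\omega||x^T\delta|^3]=O_P(r^3)$.

For the last term we return to the fold on which $\hat\beta_{k+1}$ was computed:
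\begin{align*}
\Delta^T\Psi(\delta)={}&\Delta^T\nabla f_{k+1}(\hat\beta_{k+1})-P_{k+1}[x^T\Delta\,\psi(y,\eta)]\\
&-(P_{k+1}-P)\big[x^T\Delta\{\psi(y,\eta+x^T\delta)-\psi(y,\eta)\}\big].
\end{align*}
The KKT conditions for \eqref{eq:pilot} bound the first piece by $\lambda\|\Delta\|_1=O_P(t\lambda_0^2+r^4)$. For the other two, condition on $\Delta$, which is independent of fold $k+1$. The second piece is a centered average and is $O_P(r/\sqrt n)$. For the third, apply Lemma \ref{lem:process}(ii) with radius $Cs\lambda_0$ and Lipschitz constant $C(1+y)|x^T\Delta|$, whose $L_4$ norm is at most $C\|\Delta\|_2$. This piece is $O_P(\|\Delta\|_2s\lambda_0^2)=O_P(r^3)$. Averaging \eqref{eq:decomp} over $k$ proves the expansion.

Conditions (I) and (II) give $P[\varphi]=0$, $P[\varphi^4]\le C$ and $\sigma^2\ge\|\omega\|_2^2/K^2\ge c$. Finally, $P_k[\varphi^2]=\sigma^2+O_P(n^{-1/2})$ and $P_k[(\hat\varphi-\varphi)^2]=O_P(r^2)$, so $\hat\sigma^2-\sigma^2=o_P(1)$.\hfill$\square$

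\medskip
All the lower bounds use Le Cam's argument in the following form. Take two mixtures of $n$-fold products of laws in $\cP$, with $\beta_1^*=\theta_0$ throughout the first and $\beta_1^*=\theta_1$ throughout the second. If their total variation distance is less than $1/2$, then
\begin{equation}\label{eq:lecam}
\cR(\cP)\ge|\theta_1-\theta_0|/2.
\end{equation}
Indeed, if a smaller $b$ were attainable, the event $|\hat\theta-\theta_0|\le b$ would have probability at least $3/4$ under the first mixture and at most $1/4$ under the second.

For example, let $x=(1,z)$ with $z\sim N(0,I_{p-1})$, and let $y\sim{\rm Poisson}(e^\theta)$ be independent of $z$. These laws satisfy (III) with $t=1$ for every weight. Comparing $\theta=0$ with $\theta=c/\sqrt n$ by Pinsker's inequality gives the term $n^{-1/2}$ in Theorems \ref{thm:minimax}, \ref{thm:other} and \ref{thm:poisson}.

For the other terms we hide a low-dimensional model in $q$ random coordinates. Let $1\le q\le s-1$ and $\rho=c_0\sqrt q\lambda_0$, where $c_0$ is a small constant; thus $\rho\to0$. Let $\gamma$ be the standard normal law. A \emph{seed} consists of a number $\theta$ and a random pair $(U,G)$, where $U$ takes finitely many values and $G\mid U=u$ has density $D_u$ with respect to $\gamma$. With $\eta=U(\theta+\rho G)$, we require, for a constant $B$,
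\begin{gather}
\PP(|U|=1)\ge\tfrac12,\qquad \E U^4\le B,\qquad |U|\le n^{1/6}\log n,\qquad |\eta|\le B,\label{eq:seed1}\\
D_u\le B,\qquad \E\,\gamma[(D_U-1)^2]+\E\Var(\eta\mid U)\le B\rho^2.\label{eq:seed2}
\end{gather}

Index $\R^{p-1}$ by $\{2,\ldots,p\}$. For a set $S$ of $q$ such indices, put $v_S=q^{-1/2}1_S$. The law $P_S$ is generated as follows. Draw $U$, draw $z$ with density $D_U(v_S^Tz)$ with respect to $N(0,I_{p-1})$, and set
\[
G=v_S^Tz,\qquad x=U(1,z),\qquad y\mid U,z\sim{\rm Poisson}(e^\eta).
\]
This is an exact Poisson regression with $\beta^*=(\theta,\rho v_S)$. Under a second law $\bar P$, the pair $(U,y)$ has the same distribution as under $P_S$, but $z\sim N(0,I_{p-1})$ is independent of it. Again $x=U(1,z)$.

\begin{lem}\label{lem:plant}
Let $p\ge s^3$. If $c_0$ is small enough and $K$ is large enough, both in terms of $B$, then the following hold for large $n$.
\begin{enumerate}[(i)]
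\item For every weight $w$, $P_S\in\cP_w(s,q+1)$. Moreover, $P_S\in\cP_w(s,1)$ if
\begin{equation}\label{eq:balance}
\E\{V_w(\eta)U^2G\}=0.
\end{equation}
\item If $\E(e^\eta\mid U)=e^{\bar\theta U}$, then $\bar P\in\cP_w(s,1)$ for every $w$, with $\beta^*=\bar\theta e_1$.
\item The total variation distance between $\bar P^{\otimes n}$ and the uniform mixture of the $P_S^{\otimes n}$ tends to zero.
\end{enumerate}
If $|U|\le1$, the designs are uniformly sub-Gaussian.
\end{lem}

\begin{proof}
Under $\bar P$, a unit vector $v$ satisfies $\E(x^Tv)^2=\E U^2\ge1/2$ and $\E(x^Tv)^4\le3B$. By \eqref{eq:regime} and \eqref{eq:seed1}, $|U|(1+2\sqrt{\log p})\le\lambda_0^{-1/2}$ for large $n$. Hence
\[
(\|x\|_\infty-K\lambda_0^{-1/2})_+\le|U|\big(\|z\|_\infty-2\sqrt{\log p}\big)_+,
\]
and the right side has bounded fourth moment. Passing to $P_S$ multiplies the law of $(U,z)$ by a density bounded by $B$. This preserves the moment upper bounds up to a factor $B$, and it preserves sub-Gaussian tails when $|U|\le1$. By Cauchy--Schwarz and \eqref{eq:seed2}, it changes $\E(x^Tv)^2$ by at most $\sqrt3B\rho$. So (I) holds for both laws.

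Condition (II) is clear for $P_S$. The coordinates of $z$ outside $S$ are centered and independent of $(U,z_S)$, so $J_w$ is block diagonal, with one block indexed by $\{1\}\cup S$. For $j\in S$, exchangeability gives $(J_w)_{j1}=q^{-1/2}\E\{V_w(\eta)U^2G\}$. This proves (i). In (ii), $y\mid x$ is a mixture of Poisson laws with means in $[e^{-B},e^B]$, its mean is $e^{\bar\theta U}$, and $J_w$ is a multiple of the identity. This proves (ii).

For (iii) we may suppose that $(U,z,y)$ is observed. Let $\mathsf p_\mu$ be the Poisson mass function and $\bar{\mathsf p}_u$ the mass function of $y$ given $U=u$. Then $dP_S/d\bar P=\Lambda_S=\Lambda(U,y,v_S^Tz)$, where
\[
\Lambda(u,y,g)=D_u(g)\,\mathsf p_\mu(y)/\bar{\mathsf p}_u(y),\qquad \mu=e^{u(\theta+\rho g)},\qquad \gamma[\Lambda(u,y,\cdot)]=1.
\]
Put $\eta_u=\E(\eta\mid U=u)$ and $\mu_u=\E(e^\eta\mid U=u)$. Jensen's inequality gives $\bar{\mathsf p}_u(y)\ge e^{-\mu_u+y\eta_u}/y!$. Since $|\eta|\le B$,
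\begin{align}
\sum_y\frac{\mathsf p_\mu(y)^2}{\bar{\mathsf p}_u(y)}
&\le\exp\big\{\mu_u-e^{\eta_u}+e^{-\eta_u}(\mu-e^{\eta_u})^2\big\}\notag\\
&\le1+C\big\{\Var(\eta\mid U=u)+(\eta-\eta_u)^2\big\}.\label{eq:chi}
\end{align}
Multiply by $D_u^2$, integrate, and use $D_u^2\le BD_u$ on the terms in braces. By \eqref{eq:seed2}, $\bar P[\Lambda_S^2]\le1+C_1\rho^2$, where $C_1$ depends only on $B$.

Under $\bar P$, the variables $v_S^Tz$ and $v_{S'}^Tz$ are standard normal with correlation $\varkappa=|S\cap S'|/q$, and they are independent of $(U,y)$. Expand $\Lambda(U,y,\cdot)$ in Hermite polynomials. In $\bar P[\Lambda_S\Lambda_{S'}]$ the squared coefficient of degree $i\ge1$ is multiplied by $\varkappa^i\le\varkappa$. Therefore
\[
\bar P[\Lambda_S\Lambda_{S'}]\le1+C_1\rho^2|S\cap S'|/q.
\]
For independent uniform $S,S'$, the overlap is hypergeometric. Its moment generating function is at most that of a ${\rm Binomial}(q,q/(p-1))$ variable \citep[Theorem 4]{Hoeffding}. If $C_1c_0^2\le1/4$, the chi-square divergence of the mixture from $\bar P^{\otimes n}$ thus satisfies
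\[
1+\chi^2\le\E\,p^{|S\cap S'|/4}\le\exp\Big(\frac{q^2p^{1/4}}{p-1}\Big)\to1,
\]
because $q^2\le p^{2/3}$.
\end{proof}

Let $\nu$ be $\gamma$ conditioned on $|g|\le1/\rho$. Call a density with respect to $\gamma$ \emph{mild} if it is proportional to a function $\tilde D$ satisfying $0\le\tilde D\le C$ and $|\tilde D(g)-1|\le C\rho(1+|g|)$ for all $g$. Then $\gamma[\tilde D]=1+O(\rho)$, so a mild density $D$ is bounded and $\gamma[(D-1)^2]=O(\rho^2)$. In particular, a density proportional to $e^{\phi(g)}1_{\{|g+h|\le1/\rho\}}$ is mild if $|h|\le1$ and $|\phi(g)|\le C\rho(1+|g|)$ on its support. In each seed below, $B$ does not depend on $c_0$ once $n$ is large, so $c_0$ can be chosen as Lemma \ref{lem:plant} requires.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:other}.}
Fix $\theta$ with $a_w(\theta)\ne1/2$, and take $q=s-1$. Let $U$ be uniform on $\{0,1\}$ and put $D_0=1$. Given $U=1$, let $G$ have law proportional to $\nu(dg)/V_w(\theta+\rho g)$. Its density is mild, and \eqref{eq:seed1} and \eqref{eq:seed2} hold. Equation \eqref{eq:balance} holds because $\nu$ is symmetric.

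Lemma \ref{lem:plant}(ii) applies with $\bar\theta=\log\E(e^\eta\mid U=1)$. Uniformly in $|d|\le1$,
\[
(e^d-1)\frac{V_w(\theta)}{V_w(\theta+d)}=d+\big(\tfrac12-a_w(\theta)\big)d^2+O(|d|^3).
\]
Put $d=\rho g$, integrate against $\nu$, and divide by the normalizing constant $1+O(\rho)$. We get
\begin{equation}\label{eq:gap}
e^{\bar\theta-\theta}-1=\big(\tfrac12-a_w(\theta)+o(1)\big)\rho^2.
\end{equation}
Thus $|\bar\theta-\theta|\asymp s\log p/n$, and the bound follows from Lemma \ref{lem:plant} and \eqref{eq:lecam}. The counts are Poisson under $P_S$. Under $\bar P$, their conditional variance exceeds their conditional mean by $\Var(e^\eta\mid U)=O(\rho^2)$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:minimax}.}
The upper bound follows from Theorem \ref{thm:upper}. It suffices to prove each term of the lower bound separately, and $n^{-1/2}$ has been treated.

For the second term, repeat the preceding construction with $q=t-1$, $\theta=1$ and $G\sim\nu$ given $U=1$. The first part of Lemma \ref{lem:plant}(i) places $P_S$ in $\cP_*(s,t)$. Since $\bar\theta-\theta=\log\nu[e^{\rho g}]\sim\rho^2/2$, we obtain the term $t\log p/n$.

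For the cubic term we may assume $r\ge n^{-1/6}$, since otherwise $r^3\le n^{-1/2}$. Take $q=s-1$. We shall build a seed with $\theta=\rho^3$ that satisfies both \eqref{eq:balance} and $\E(e^\eta\mid U)=1$. For most observations, a small shift of $G$ hides the effect of $\theta$. A rare group with large $|U|$ and skewed $G$ then restores \eqref{eq:balance}.

Put $h=\rho^2$ and $\tau=\rho^{1/2}$. Define
\[
Q_1(dg)=(1-\kappa\,{\rm sign}\,g)\,\nu(dg),\qquad
\kappa=\tanh(\rho h/2)\,\frac{\nu[\cosh(\rho g/2)]}{\nu[\sinh(\rho|g|/2)]}\sim\frac{h}{\nu[|g|]}.
\]
The addition formula for $\sinh$ and the symmetry of $\nu$ give
\begin{equation}\label{eq:Q1}
Q_1[\sinh(\rho(g+h)/2)]=0,\qquad Q_1[g]=-(1+o(1))h.
\end{equation}
Next, let $W$ have a mixture of the uniform laws on $[0,1]$ and $[-3,-2]$, with weights chosen so that $\E\sinh(\tau W/2)=0$. As $\tau\to0$, the weights tend to $5/6$ and $1/6$, so $\E W^3\to-5/2$. Taylor's formula gives $0=\E W+\tau^2\E W^3/24+O(\tau^4)$. Since $h=o(\tau^2)$, the law $Q_2$ of $W-h$ satisfies
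\begin{equation}\label{eq:Q2}
Q_2[\sinh(\tau(g+h)/2)]=0,\qquad Q_2[g]=\big(\tfrac5{48}+o(1)\big)\tau^2.
\end{equation}

Let $\theta=\rho h$, so that $\eta=\rho U(G+h)$. Let $U$ be symmetric, with $|U|=1$ with probability $1-\pi$ and $|U|=\rho^{-1/2}$ with probability $\pi$. Call these cases $j=1$ and $j=2$. Given $U$ in case $j$, let $G$ have law $e^{-\eta/2}Q_j(dg)/Z_j$. By \eqref{eq:Q1} and \eqref{eq:Q2}, for either sign of $U$,
\[
Z_j=Q_j[e^{-\eta/2}]=Q_j[e^{\eta/2}]=Q_j[\cosh(\eta/2)]=1+o(1).
\]
Hence $\E(e^\eta\mid U)=1$, and Lemma \ref{lem:plant}(ii) will apply with $\bar\theta=0$. Furthermore,
\[
\E(e^{\eta/2}U^2G)=(1-\pi)\frac{Q_1[g]}{Z_1}+\frac\pi\rho\frac{Q_2[g]}{Z_2}
=-(1-\pi)(1+o(1))\rho^2+\pi\big(\tfrac5{48}+o(1)\big).
\]
The $o(1)$ terms do not depend on $\pi$. We can therefore choose $\pi\sim48\rho^2/5$ so that this expression is exactly zero, which is \eqref{eq:balance} for $w_*$.

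With this choice, $\E U^4\le1+\pi/\rho^2=O(1)$, $|U|=O(n^{1/12})$ and $\eta$ is bounded. The density of $G$ is mild in case $1$. It is bounded in case $2$, which has probability $O(\rho^2)$. Also $\E\eta^2=O(\rho^2)$. So \eqref{eq:seed1} and \eqref{eq:seed2} hold, and Lemma \ref{lem:plant} with \eqref{eq:lecam} gives $\cR(\cP_*(s,1))\ge\rho^3/2\ge cr^3$.\hfill$\square$

\medskip
\noindent\textbf{Proof of the lower bound in Remark \ref{rem:light}.}
Use $Q_1,Q_2$ as above, now with $h=\rho^3$ and $\tau=\rho$. By \eqref{eq:Q1} and \eqref{eq:Q2}, there is $\pi\asymp\rho$ for which $Q=(1-\pi)Q_1+\pi Q_2$ has mean zero. Let $\theta=\rho h$, let $U$ be a random sign, and given $U$ let $G$ have law proportional to $e^{-\eta/2}Q(dg)$. This density is mild. As before, $\E(e^\eta\mid U)=1$, and \eqref{eq:balance} follows from $Q[g]=0$. The separation in \eqref{eq:lecam} is $\theta=\rho^4$.\hfill$\square$

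\medskip
\noindent\textbf{Proof of Theorem \ref{thm:poisson}.}
Again assume $r\ge n^{-1/6}$ and take $q=s-1$. The law $\bar P$ is not Poisson, so it can no longer serve as a hypothesis. We construct two seeds whose laws $\bar P$ nearly coincide.

Let $m$ be the least integer with $m!\ge n^2$; then $m=O(\log n/\log\log n)$. Let $L_m$ be the Legendre polynomial of degree $m$, so that $|L_m|\le1$ on $[-1,1]$. Rodrigues' formula and integration by parts give, for smooth $\phi$,
\begin{equation}\label{eq:rodrigues}
\int_1^2\phi(\mu)L_m(2\mu-3)\,d\mu=\frac1{m!}\int_1^2\phi^{(m)}(\mu)\{(\mu-1)(2-\mu)\}^m\,d\mu.
\end{equation}
Let $\varpi_0$ be the probability density proportional to $\mu^{-3/2}$ on $[1/e,e]$. It exceeds $1/10$ on $[1,2]$, so
\[
\varpi_1(\mu)=\varpi_0(\mu)+\tfrac1{10}L_m(2\mu-3)1_{[1,2]}(\mu)
\]
is also a probability density. Put $N_j=\int\sqrt\mu\log\mu\;\varpi_j(\mu)\,d\mu$. Then $N_0=0$. For $\phi(\mu)=\sqrt\mu\log\mu$,
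\[
\phi^{(m)}(\mu)=\mu^{1/2-m}\prod_{i=0}^{m-1}\big(\tfrac12-i\big)\cdot\Big\{\log\mu+\sum_{i=0}^{m-1}\frac1{1/2-i}\Big\}.
\]
For large $m$ the expression in braces is at most $-1$ on $[1,2]$, and the product has absolute value at least $(m-2)!/4$. Thus $\phi^{(m)}$ has constant sign on $[1,2]$. Since $\int_0^1\{v(1-v)\}^mdv\ge4^{-m}/(2m+1)$, equation \eqref{eq:rodrigues} yields
\begin{equation}\label{eq:N1}
|N_1|\ge c\,m^{-3}8^{-m}\ge n^{-C/\log\log n}.
\end{equation}

Define seed $j\in\{0,1\}$ as follows. Let $U=1/\rho$ with probability $\rho^4$, and otherwise let $U$ be a random sign. Put $\eta=\rho UW$, where $W$ is drawn in this way:
\begin{itemize}
\item given $U=\pm1$, its density with respect to $\nu$ is proportional to $e^{-\eta/2}$;
\item given $U=1/\rho$, the variable $e^W=e^\eta$ has density $\varpi_j$.
\end{itemize}
Set
\[
h_j=\frac{\E(e^{\eta/2}U^2W)}{\E(e^{\eta/2}U^2)}=(1+o(1))\rho^2N_j,\qquad G=W-h_j,\qquad\theta_j=\rho h_j.
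\]
Here the event $|U|=1$ contributes zero to the numerator, by the symmetry of $\nu$. Then $\eta=U(\theta_j+\rho G)$, and \eqref{eq:balance} holds for $w_*$ by the definition of $h_j$.

Given $U=u=\pm1$, the density of $G$ with respect to $\gamma$ is proportional to
\[
e^{-(h_j+\rho u/2)g}1_{\{|g+h_j|\le1/\rho\}},
\]
so it is mild. Given $U=1/\rho$ the density is bounded. In addition, $\E U^4\le2$, $|U|=O(n^{1/6})$, $|\eta|\le1$ and $\E\eta^2=O(\rho^2)$. Both seeds therefore satisfy \eqref{eq:seed1} and \eqref{eq:seed2}, and all their laws $P_S$ belong to $\cP_*^{\rm Poi}(s,1)$.

The two laws $\bar P$ differ only in the distribution of $y$ given $U=1/\rho$. From $\partial_\mu\mathsf p_\mu(y)=\mathsf p_\mu(y-1)-\mathsf p_\mu(y)$ we get $\sum_y|\partial_\mu^m\mathsf p_\mu(y)|\le2^m$. By \eqref{eq:rodrigues}, their total variation distance is at most $2^m4^{-m}/m!\le n^{-2}$, so their $n$-fold products are within $1/n$. Lemma \ref{lem:plant}(iii) and the triangle inequality show that the distance between the two mixtures of $P_S^{\otimes n}$ tends to zero. Finally, $|\theta_1-\theta_0|=(1+o(1))\rho^3|N_1|$, and the theorem follows from \eqref{eq:lecam} and \eqref{eq:N1}.\hfill$\square$

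\medskip
\noindent\textbf{Proof of Theorem \ref{thm:binary}.}
Now $\dot\psi(y,u)=\tfrac12\{ye^{-\bar u/2}+(1-y)e^{\bar u/2}\}$ lies between positive constants, and
\[
\E\{\dot\psi(y,\eta+d)\mid x\}=\sqrt{\mu(1-\mu)}\,\cosh(d'/2),\qquad d'=\overline{\eta+d}-\eta.
\]
So Lemma \ref{lem:taylor} holds with $\sqrt{\mu(1-\mu)}$ in place of $\sqrt\mu$. The variable $\psi(y,\eta)$ is bounded and has conditional variance one, and the rest of the upper bound is unchanged.

For the lower bounds, draw $y$ from ${\rm Bernoulli}(F(\eta))$. The term $n^{-1/2}$ follows as before. In Lemma \ref{lem:plant}(ii), the hypothesis becomes $\E\{F(\eta)\mid U\}=F(\bar\theta U)$. With $\mu_u=\E\{F(\eta)\mid U=u\}$, the left side of \eqref{eq:chi} equals $1+(\mu-\mu_u)^2/\{\mu_u(1-\mu_u)\}$. This obeys the final bound in \eqref{eq:chi}, so the lemma holds.

For the seed in the proof of Theorem \ref{thm:other}, the expansion \eqref{eq:gap} becomes
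\[
F(\bar\theta)-F(\theta)=\big\{\tfrac12F''(\theta)-a_w(\theta)F'(\theta)+o(1)\big\}\rho^2.
\]
The leading coefficient vanishes for all $\theta$ only if $V_w$ is proportional to $\sqrt{F'}$, that is, only if $w$ is proportional to $w_*$. For the seed giving $t\log p/n$, the coefficient is $F''(1)/2\ne0$.

For the cubic term, give $G$ the conditional law $\cosh(\eta/2)Q_j(dg)/Z_j$, with the same $Q_j$, $Z_j$ and $\pi$ as in the proof of Theorem \ref{thm:minimax}. Conditions \eqref{eq:seed1} and \eqref{eq:seed2} hold as they did there. Since $F(\eta)-\tfrac12=\tfrac12\tanh(\eta/2)$, equations \eqref{eq:Q1} and \eqref{eq:Q2} give $\E\{F(\eta)\mid U\}=1/2$, so $\bar\theta=0$. Since $V_{w_*}(\eta)=1/\{2\cosh(\eta/2)\}$, the same choice of $\pi$ gives \eqref{eq:balance}. The separation is again $\rho^3$.\hfill$\square$

\end{document}
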